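# Performance Analysis of the Semidefinite Relaxation of Constrained Minimal Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$-constrained minimal singular value $\rho_s(A)$ of a sensing matrix controls the stability of sparse recovery, and a semidefinite relaxation gives a computable lower bound $\sigma_t(A)\le\rho_t(A)$. We determine how much stability this relaxation can lose. Let $\Gamma(s,t)$ be the supremum of $\rho_s(A)/\sigma_t(A)$ over all matrices. We show that $\Gamma$ is infinite when $\sqrt s<t-3$ and finite when $\sqrt s>t$, and that
$$\Gamma(s,t)^2=1+\Theta\!\left(\frac{t}{\ln^2(s/t^2)}\right)$$
uniformly for $t\ge2$ and $s\ge2t^2$. The upper bound comes from a deterministic rounding algorithm. Nearly the whole loss already occurs for well-conditioned matrices of polynomial size: for any fixed $K$ and $\varepsilon$, there are matrices with unit columns for which $\rho_{t^K}\ge1-\varepsilon$ but $\sigma_t\le t^{-1/2+\varepsilon}$.

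## I. Introduction

In sparse recovery, a vector $x\in\mathbb R^n$ with few nonzero entries is estimated from
$$y=Ax+w,$$
where $A\in\mathbb R^{m\times n}$ is known and $w$ is noise. Tang and Nehorai [1] bounded the errors of the standard $\ell_1$ estimators through one quantity, the $\ell_1$-constrained minimal singular value ($\ell_1$-CMSV) of $A$. They proposed two ways to compute it: a local interior point method and a semidefinite relaxation (SDR). Only the SDR gives a guaranteed lower bound. In one of their experiments it returns zero while the local method returns a positive value.

This raises the question studied here: *what does a small SDR value say about the matrix?* A designer who discards a matrix on that evidence would like to know that it has a weak direction that is reasonably sparse. We ask how weak and how sparse a direction can be guaranteed.

The paper makes three contributions. First, we find the trade-off between sparsity and accuracy up to absolute constants, and we locate to leading order the sparsity level at which a guarantee first becomes possible. Second, we construct well-conditioned sensing matrices of polynomial size on which the SDR loses almost the largest possible factor. Third, we give a rounding algorithm that turns an SDR solution into a sparse weak direction and attains the optimal trade-off.

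The SDR is adapted from a relaxation for sparse principal component analysis [2]. Square-root limits for convex tests of exact recovery were found in [3], [4]. The closest earlier result is due to d'Aspremont [5]. It determines, up to a constant factor in the sparsity level, when the relaxation must be *positive*. The noise amplification depends on its *size*, and we show that the size follows a different law. For the cardinality-constrained problem, a logarithmic approximation is known when $A^TA$ is diagonally dominant [7]. Exact decompositions of a positive semidefinite matrix into factors of small $\ell_1$ norm are studied in [8], [9].

Our lower bounds borrow several tools from complexity theory. These are the knapsack polynomial of [10]–[12], the selector substitution of Krause and Pudlák [13], and symmetrization followed by polynomial extrapolation, as in [14], [15].

Section II gives definitions and known bounds. Section III states the main theorem, and Section IV treats well-conditioned matrices. Section V presents the rounding algorithm, and Section VI concludes. The two theorems are proved in the appendices.

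## II. The $\ell_1$-CMSV, Its Relaxation, and Known Bounds

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences. For a matrix $Z$ we write $\|Z\|_1=\sum_{i,j}|Z_{ij}|$.

**Definition 1** ([1])**.** The $\ell_1$-sparsity level of $x\ne0$ is $s(x)=\|x\|_1^2/\|x\|_2^2$. For $s,t\ge1$, the $\ell_1$-CMSV and its SDR bound are
$$\rho_s(A)=\min_{s(x)\le s}\frac{\|Ax\|_2}{\|x\|_2},$$
$$\sigma_t(A)=\min\big\{\operatorname{tr}(A^TAZ)^{1/2}:\ Z\succeq0,\ \operatorname{tr}Z=1,\ \|Z\|_1\le t\big\}.\tag{1}$$

Taking $Z=xx^T$ shows that $\sigma_t\le\rho_t$. By [1, Theorem 1], Basis Pursuit recovers a $k$-sparse signal with error at most $2\epsilon/\rho_{4k}$ when $\|w\|_2\le\epsilon$. The corresponding bound for the Dantzig selector is proportional to $\rho_{4k}^{-2}$. Both bounds become computable when $\rho_{4k}$ is replaced by $\sigma_{4k}$.

**Definition 2.** The *relaxation gap* $\Gamma(s,t)$ is the least number such that
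$$\rho_s(A)\le\Gamma(s,t)\,\sigma_t(A)$$
for real matrices $A$ of all sizes. If there is no such number, $\Gamma(s,t)=\infty$.

In this notation, the following facts are known.

1. If $\rho_{t^2}(A)>0$, then $\sigma_t(A)>0$ [5, Lemma 4.2].
2. If $n=2m$, then $\sigma_t(A)=0$ for $t\ge\sqrt{2n}$ [5, Proposition 4.5]. Kashin's theorem [6] provides such matrices with $\rho_{cn}>0$. Hence $\Gamma(s,t)=\infty$ for $s\le ct^2$.
3. There are matrices $Z\succeq0$ for which every decomposition $Z=\sum_ix_ix_i^T$ has $\sum_i\|x_i\|_1^2\ge c\sqrt n\,\|Z\|_1$ [9]. Exact decomposition of a feasible point therefore cannot give a dimension-free bound on $\Gamma$.

## III. Accuracy of the Semidefinite Relaxation

The first two facts suggest that the SDR at level $t$ should be comparable to the $\ell_1$-CMSV at level $t^2$. The next theorem, proved in Appendix A, confirms the threshold $t^2$ but shows that the two values need not be comparable.

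**Theorem 1.** Let $t\ge2$ and $s\ge1$.

1. If $\sqrt s<t-3$, then $\Gamma(s,t)=\infty$.
2. If $\sqrt s>t$, then $\Gamma(s,t)^2\le t/(1-t^2/s)$.
3. If $s\ge2t^2$, then
$$1+\frac{c\,t}{\ln^2(s/t^2)}\ \le\ \Gamma(s,t)^2\ \le\ 1+\frac{C\,t}{\ln^2(s/t^2)}.\tag{2}$$

At $s=2t^2$ the gap is of order $\sqrt t$. At $s=t^K$, for any fixed $K>2$, it is still of order $\sqrt t/\ln t$. It falls to a constant only when $\ln s$ is of order $\sqrt t$. Thus, for a matrix that is stable at level $s$, the SDR is positive up to level $\sqrt s$, but it is guaranteed to retain a constant fraction of $\rho_s$ only up to a level of order $\ln^2s$.

The two sides of (2) are proved in two steps.

1. For the upper bound, we replace the square root of an SDR solution by filters of order $r$. This costs a factor $e^{O(r)}$ in sparsity and a factor $1+O(t/r^2)$ in the squared singular value.
2. For the lower bound, we construct a matrix for which $\ell_1$-sparse vectors act like sums of squares of low-degree polynomials. The SDR can also use a nonnegative function that is not of this form. Bernstein's inequality measures the difference.

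## IV. The Relaxation for Well-Conditioned Matrices

The gap is invariant under scaling, so Theorem 1 leaves open whether a large gap can occur when $\rho_s$ is comparable to the column norms. For unit columns we have $\rho_s\le1$. The following theorem, proved in Appendix B, shows that the gap persists near this upper limit.

**Theorem 2.**

1. If $s\ge2$ and $t\ge C\ln^4s$, there is a matrix with unit columns and $m<n$ such that
$$\rho_s(A)\ge\frac14,\qquad \sigma_t(A)\le\frac{C\ln^2s}{\sqrt t}.$$
2. For every $K\ge1$ and $\varepsilon\in(0,1)$, there is $K'$ with the following property. For arbitrarily large $t$, there is a matrix with unit columns and $m<n\le t^{K'}$ such that
$$\rho_{t^K}(A)\ge1-\varepsilon,\qquad\sigma_t(A)\le t^{-1/2+\varepsilon}.$$

The matrix in part 1 measures weighted marginal sums of a multiway table. Part 2 uses an analogue in which subsets of axes are replaced by subspaces of a finite vector space. For $K>2$, the exponent $-1/2$ is optimal by Theorem 1. With $t=4k$, the computable error bound then exceeds the bound of [1] by a factor of order at least $k^{1/2-\varepsilon}$ for Basis Pursuit and $k^{1-2\varepsilon}$ for the Dantzig selector.

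The number of measurements can also be made nearly minimal. Let $A$ have unit columns, and let $\Phi$ have $m'$ rows of independent $\mathcal N(0,1/m')$ entries. By [16, Theorem 1], with probability at least $1-Ce^{-cm'}$,
$$\|\Phi Ax\|_2\ge\tfrac14\|Ax\|_2-9\sqrt{\ln n/m'}\,\|x\|_1\quad\text{for all }x.$$
Moreover, $\mathbb E\operatorname{tr}(A^T\Phi^T\Phi AZ)=\operatorname{tr}(A^TAZ)$ for fixed $Z$. Markov's inequality gives the following consequence.

**Corollary 1.** Let $A$ be as in Theorem 2, part 2, with $\varepsilon\le1/10$ and $t$ large. Put $s=t^K$ and $m'=\lceil Cs\ln n\rceil$. With probability at least $0.9$,
$$\rho_s(\Phi A)\ge\tfrac15,\qquad \sigma_t(\Phi A)\le10\,t^{-1/2+\varepsilon}.$$

For these correlated Gaussian matrices, the SDR loses a polynomial factor at a level below $(m')^{1/K}$. For large $K$ this is far below the square-root limit.

## V. Computation of Sparse Weak Directions

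Let $Z$ be feasible in (1). Discard its zero rows and columns, and set
$$d_i=\sum_j|Z_{ij}|,\qquad\Delta=\operatorname{diag}(d_i),\qquad B=\Delta^{-1/2}Z\Delta^{-1/2},\qquad P=Z\Delta^{-1}.$$
Every column of $P$ has unit $\ell_1$ norm, and $P=\Delta^{1/2}B\Delta^{-1/2}$. Hence the spectrum of $B$ lies in $[0,1]$.

Write $\lambda=\sin^2\theta$ with $\theta\in[0,\pi/2]$. For an integer $r\ge2$, define
$$f_k(\lambda)=\sin\theta\,\sin k\theta,\qquad w_k=\frac{4(r-k)}{r^2},\qquad 1\le k<r.$$
The algorithm takes an optimal $Z$ and lists the columns of the matrices $\sqrt{w_k}\,\Delta^{1/2}f_k(B)$. Among the nonzero listed vectors with $s(x)\le s$, it returns one that minimizes $\|Ax\|_2/\|x\|_2$. This takes one eigendecomposition and at most $(r-1)n$ candidates.

**Proposition 1.** The listed vectors satisfy
$$\sum xx^T\preceq Z,\qquad\sum\|x\|_2^2\ge\Big(1+\frac{3t}{r^2-1}\Big)^{-1},\qquad\sum\|x\|_1^2\le2\cdot25^{r-2}\,t.\tag{3}$$
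For $r=2$, the last two bounds can be replaced by $1/t$ and $t$.

*Proof.* Let
$$W(\theta)=\frac{\sin r\theta}{r\sin\theta}.\tag{4}$$
Fejér's formula $W^2=r^{-2}\sum_{|k|<r}(r-|k|)\cos2k\theta$ gives $\sum_kw_kf_k^2=\lambda(1-W^2)\le\lambda$. This proves the first bound.

Put $a=(r^2-1)/3$. We claim that $r^2\csc^2r\theta-\csc^2\theta\ge a$. On $(-\pi/r,\pi/r)$ the left side equals $\sum_{k=1}^{r-1}\csc^2(\theta+k\pi/r)$. This function is even and convex, and its value at zero is $a$. On $[\pi/r,\pi/2]$ the claim follows from $\csc^2\theta\le r^2/4$. Therefore $W^2\le1/(1+a\lambda)$, and
$$\sum_kw_kf_k(\lambda)^2\ge\frac{a\lambda^2}{1+a\lambda}.$$
Define a positive measure $\mu$ by $\int f\,d\mu=\operatorname{tr}(\Delta f(B))$. Its mass is $\|Z\|_1\le t$, and $\int\lambda\,d\mu=\operatorname{tr}Z=1$. By the Cauchy–Schwarz inequality,
$$1\le\int\frac{a\lambda^2}{1+a\lambda}\,d\mu\int\frac{1+a\lambda}{a}\,d\mu\le\Big(\sum\|x\|_2^2\Big)\Big(1+\frac ta\Big).$$
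This is the second bound.

For the third, note that $f_0=0$, $f_1=\lambda$, and $f_{k+1}=2\sqrt{1-\lambda}\,f_k-f_{k-1}$. The Taylor coefficients of $\sqrt{1-\lambda}$ have absolute sum $2$. By induction, those of $f_k$ have absolute sum at most $5^{k-1}$. The $i$th column of $\Delta^{1/2}f_k(B)=f_k(P)\Delta^{1/2}$ thus has $\ell_1$ norm at most $5^{k-1}\sqrt{d_i}$. The bound follows from $\sum w_k\le2$ and $\sum d_i\le t$.

For $r=2$ we have $w_1=1$ and $f_1=\lambda$. Then $\sum\|x\|_1^2\le t$ and $\sum\|x\|_2^2=\int\lambda^2d\mu\ge1/t$. ∎

For $r=2$ the candidates are the rescaled columns of $Z$, which are the vectors used in [5].

Candidates with $s(x)>s$ contribute at most $s^{-1}\sum\|x\|_1^2$ to $\sum\|x\|_2^2$. Consequently,
$$\sigma_t(A)^2\ge\sum\|Ax\|_2^2\ge\rho_s(A)^2\Big(\sum\|x\|_2^2-\frac1s\sum\|x\|_1^2\Big).\tag{5}$$
Whenever the last factor is positive, (5) also holds with $\rho_s(A)$ replaced by the ratio that the algorithm returns.

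## VI. Conclusions

The worst-case accuracy of the semidefinite relaxation of the $\ell_1$-CMSV is governed by the single parameter $t/\ln^2(s/t^2)$, and a deterministic rounding algorithm attains it. A small SDR value always reveals a weak direction of roughly squared sparsity level. The gain of the matrix in the best such direction can, however, be about $\sqrt t$ times the SDR value, even for an excellent sensing matrix.

Two questions remain open. For unit columns with $\rho_s\ge1/4$, in the range $s\ge t^3$ and $t\ge C\ln^4s$, our results place the least possible $\sigma_t$ between $c\ln s/\sqrt t$ and $C\ln^2s/\sqrt t$. We have not determined the power of the logarithm for this subclass. We also do not know whether another polynomial-time bound has a smaller gap.

## Appendix A. Proof of Theorem 1

### 1) The gap is infinite for $\sqrt s<t-3$

Put $D=\lceil t\rceil-2$, so that $D+1<t$ and $D-1>\sqrt s$. Fix $\delta>0$ with $(D-1)\sqrt{1-\delta\sqrt s}>\sqrt s$.

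For a large integer $Q$, take a bipartite graph with $n$ *variables* of degree $D$, *checks* of degree $Q$, and girth greater than $\max(4,2D\sqrt s/\delta)$. Such graphs exist because the complete bipartite graph has finite covers of arbitrarily large girth. By [17], every $(D,Q)$-biregular bipartite graph has an edge signing whose check-by-variable matrix $A$ has operator norm at most $\sqrt{D-1}+\sqrt{Q-1}$.

Let $\kappa=(\sqrt D+\sqrt Q)^2$ and $Z_0=I-A^TA/\kappa\succeq0$. Each row of $A^TA$ has diagonal entry $D$ and exactly $D(Q-1)$ other nonzero entries, all equal to $\pm1$. As $Q\to\infty$,
$$\frac{\operatorname{tr}Z_0}n\to1,\qquad\frac{\|Z_0\|_1}n\le D+1,\qquad\frac{\operatorname{tr}(A^TAZ_0)}n=D-\frac{D(D+Q-1)}\kappa\to0.$$
Hence $\sigma_t(A)\to0$.

Now let $\|x\|_2=1$ and $\|x\|_1\le\sqrt s$. Let $x'$ retain the entries of $x$ of magnitude at least $\delta$. There are at most $\sqrt s/\delta$ of them, and $\|x'\|_2^2\ge1-\delta\sqrt s$. By the girth condition, the checks adjacent to these variables, together with all their edges, form a forest. Root each tree at a variable.

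For each $a\in\operatorname{supp}x'$, choose $D-1$ child checks $\ell$ and set $y_\ell=A_{\ell a}x_a$. Set the other entries of $y$ to zero. Then $\|y\|_2=\sqrt{D-1}\,\|x'\|_2$ and
$$A^Ty=(D-1)x'+u,\qquad\|u\|_\infty\le\|x'\|_2,$$
because only the parent check of a variable contributes to $u$. Taking the inner product with $x$ gives
$$\sqrt{D-1}\,\|Ax\|_2\ge(D-1)\|x'\|_2-\sqrt s.$$
Thus $\rho_s(A)$ is bounded away from zero independently of $Q$.

### 2) The upper bounds

With $r=2$, inequality (5) reads $\sigma_t^2\ge\rho_s^2(1/t-t/s)$. This proves part 2.

From now on, let $\Lambda=\ln(s/t^2)\ge\ln2$. If $\Lambda<14$, part 2 gives $\Gamma^2\le2t$, which suffices for (2). Otherwise take $r=\lfloor\Lambda/7\rfloor$ and $\beta=3t/(r^2-1)$. Since $1+\beta\le2t$,
$$(1+\beta)\cdot2\cdot25^{r-2}\,t/s\le25^re^{-\Lambda}\le e^{-\Lambda/2}.$$
By (3) and (5),
$$\Gamma^2\le\frac{1+\beta}{1-e^{-\Lambda/2}}\le1+\frac{Ct}{\Lambda^2}.$$

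### 3) The lower bound in (2)

Let $D\ge3$ be odd. We identify a function on $\{\pm1\}^D$ with its multilinear expansion $f(y)=\sum_If_Iy^I$. Let $\mathbb E_\lambda$ denote expectation when the $y_i$ are independent with mean $\lambda$, and put
$$S=\sum_iy_i,\qquad\|f\|^2=\mathbb E_0f^2,\qquad\|f\|_*=\sum_I2^{|I|/2}|f_I|.$$

For $u,v,w\in\{\pm1\}^D$, let $(y_i,y_i')=(u_i,v_i)$ if $w_i=1$, and $(y_i,y_i')=(v_i,u_i)$ otherwise. In all expectations below, $w$ and $y'$ are uniform and independent of each other and of $y$. Index the $n=8^D$ coordinates of $x$ by the monomials $\chi_a$ in $(u,v,w)$, and write $\hat x=\sum_ax_a\chi_a$.

**Lemma 1.** For every $x$, there are finitely many functions $f^{(j)}$ on $\{\pm1\}^D$ with
$$\mathbb E[\hat x^2\mid y]=\sum_jf^{(j)}(y)^2,\qquad\sum_j\|f^{(j)}\|_*^2\le\|x\|_1^2.$$

*Proof.* For fixed $w$, each monomial has the form $\chi_a=\pm y^{I(a)}(y')^{J(a)}$. Group the indices $a$ into classes by the value of $J(a)$. This gives $\hat x=\sum_J(y')^Jg_{w,J}(y)$, so $\mathbb E_{y'}\hat x^2=\sum_Jg_{w,J}^2$.

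In each class, choose an index $o$ that minimizes $\sum_a|x_a|2^{|I(a)\triangle I(o)|}$, the sum being over the class. Multiplying $g_{w,J}$ by $y^{I(o)}$ does not change its square. The Cauchy–Schwarz inequality and the choice of $o$ give
$$\|y^{I(o)}g_{w,J}\|_*^2\le\sum_{a,b\text{ in the class}}|x_a||x_b|\,2^{|I(a)\triangle I(b)|}.$$
Suppose that $\chi_a$ and $\chi_b$ differ in $d$ of the variables $u_i,v_i$. They share a class only if $w$ assigns all $d$ of these variables to $y$. This has probability at most $2^{-d}$, and in that case $|I(a)\triangle I(b)|=d$. Hence
$$\mathbb E_w\sum_J\|y^{I(o)}g_{w,J}\|_*^2\le\|x\|_1^2.$$
The functions $2^{-D/2}y^{I(o)}g_{w,J}$ have the required properties. ∎

Define $\partial=\sum_i\partial/\partial y_i$ and $N=\sum_iy_i\,\partial/\partial y_i$. The operator $N$ multiplies each monomial by its degree.

**Lemma 2.** If $f$ vanishes wherever $|S|=1$, then $D\|f\|\le C(\|\partial^2f\|+\|N^2f\|)$.

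*Proof.* Multiplication by $S$ equals $\partial+\partial^*$, and $\partial\partial^*-\partial^*\partial=D-2N$. We use the standard $\mathfrak{sl}_2$ decomposition of the cube [18]. There is an orthonormal basis consisting of chains $e_0,\dots,e_d$. In each chain, $d=D-2k$ for some integer $k\ge0$, the function $e_j$ is homogeneous of degree $k+j$, and
$$\partial e_j=\sqrt{j(d-j+1)}\,e_{j-1}.$$
Fix a chain, write $d=2h+1$, and let $a_j=\langle f,e_j\rangle$.

On this chain, $S$ has the same matrix as multiplication by $y_1+\dots+y_d$ on the normalized elementary symmetric polynomials in $d$ variables. The values $\psi_j$ of those polynomials at a point with coordinate sum $1$ therefore form an eigenvector with eigenvalue $1$. The numbers $(-1)^j\psi_j$ form one with eigenvalue $-1$. The generating function $(1+X)(1-X^2)^h$ gives
$$\psi_j^2=\binom h{\lfloor j/2\rfloor}^2\Big/\binom{2h+1}j.$$
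By hypothesis, $f$ is orthogonal to both eigenvectors, so
$$\sum_{j\text{ even}}a_j\psi_j=\sum_{j\text{ odd}}a_j\psi_j=0.$$

Put
$$\kappa_l=\binom hl^2\Big/\binom{2h}{2l}=\binom{2l}l\binom{2h-2l}{h-l}\Big/\binom{2h}h.$$
Then $\psi_0=1$, $\psi_{2l}^2\le\kappa_l\le1$, and $\psi_{2l+1}^2/\psi_1^2=(2l+1)\kappa_l$. Stirling's formula gives
$$\kappa_l\le C\sqrt{\frac{h+1}{(l+1)(h-l+1)}},$$
so $\sum_l\kappa_l/(2l+1)\le C$. Solving the two relations for $a_0$ and $a_1$ and applying the Cauchy–Schwarz inequality yields
$$\sum_{j\ge0}a_j^2\le C\sum_{j\ge2}j^2a_j^2.$$

Let $j\ge2$. If $k+j\le D/4$, then $d-j+1\ge D/2$, and so $\|\partial^2e_j\|\ge jD/4$. Otherwise $\|N^2e_j\|=(k+j)^2\ge jD/4$. Both $\partial^2$ and $N^2$ send distinct basis vectors to orthogonal vectors. Summing over all chains proves the lemma. ∎

**Lemma 3.** Let $r$ be an integer with $1\le r\le c\sqrt D$. There are finitely many $\lambda_i\in[-1,1]$ and $\nu_i\ge0$ with $\sum_i\nu_i(1+D\lambda_i^2)\le Cr^2/D$ such that every $f$ vanishing on $\{|S|=1\}$ satisfies
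$$\|f\|^2\le\sum_i\nu_i\,\mathbb E_{\lambda_i}f^2+C\,2^{-r/2}D^{-2}\|f\|_*^2.$$

*Proof.* Let $p$ be a trigonometric polynomial of degree at most $r$ with $|p(\theta)|\le1+r|\sin\theta|$. With $W$ as in (4), we have $|W|\le1$ and $|pW|\le2$. Bernstein's inequality gives $|(pW)''(0)|\le8r^2$ and $|W''(0)|\le r^2$. Since $W(0)=1$ and $W'(0)=0$, it follows that $|p''(0)|\le9r^2$.

By finite-dimensional duality, there are finitely many $\theta_i$ and $b_i$ such that
$$p''(0)=\sum_ib_i\,p(\theta_i),\qquad\sum_i|b_i|(1+r|\sin\theta_i|)\le9r^2,\tag{6}$$
where the identity holds for all trigonometric polynomials of degree at most $r$. Put $\lambda_i=\sin\theta_i$.

Write $f=g+e$, where $g$ is the part of degree at most $r$. Each of $\|\partial^2e\|$, $\|N^2e\|$, and $r^2\max|e|$ is at most
$$\tau:=\|f\|_*\max_{d>r}d^22^{-d/2}\le C2^{-r/4}\|f\|_*.$$
Define $G_\theta(y)=g(\sin\theta\,\mathbf1+\cos\theta\,y)$. This is a trigonometric polynomial in $\theta$ of degree at most $r$, and its second derivative at zero is $G_0''=\partial^2g-Ng$.

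For uniform $y$, the variables $\sin\theta+y_i\cos\theta$ are independent with mean $\sin\theta$ and second moment $1$. Since $g^2$ has degree at most two in each variable, $\|G_\theta\|^2=\mathbb E_{\sin\theta}\,g^2$.

Lemma 2 gives $D\|f\|\le C(\|G_0''\|+2r^2\|f\|+2\tau)$. The middle term can be absorbed into the left side when $r\le c\sqrt D$. Applying (6), we obtain
$$D\|f\|\le C\sum_i|b_i|\,(\mathbb E_{\lambda_i}f^2)^{1/2}+C\tau.$$
Let $\omega_i=(1+D\lambda_i^2)^{1/2}$ and $\beta=\sum_i|b_i|\omega_i$. Because $\omega_i\le(\sqrt D/r)(1+r|\lambda_i|)$, we have $\beta\le9r\sqrt D$. The Cauchy–Schwarz inequality now gives the claimed bound with $\nu_i=C\beta|b_i|/(D^2\omega_i)$. Finally, $\sum_i\nu_i\omega_i^2=C\beta^2/D^2\le Cr^2/D$. ∎

*The matrix.* Suppose that $\hat x$ vanishes wherever $|S|=1$. Then so does every $f^{(j)}$ in Lemma 1. Summing Lemma 3 over $j$ gives
$$\|x\|_2^2\le\sum_i\nu_i\,\mathbb E_{\lambda_i}\hat x^2+C2^{-r/2}D^{-2}\|x\|_1^2.$$
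The unit vectors in $\mathbb R^n$ for which this right side is at most $1/2$ therefore form a compact set on which $\mathbb E_0[\hat x^2\mathbf 1_{|S|=1}]$ is positive. For a sufficiently large $L$, define $A$ by
$$\|Ax\|_2^2=L\,\mathbb E_0[\hat x^2\mathbf 1_{|S|=1}]+2\sum_i\nu_i\,\mathbb E_{\lambda_i}\hat x^2.$$
Then, for an absolute constant $C_1$ and all $x$,
$$\|x\|_2^2\le\|Ax\|_2^2+C_12^{-r/2}D^{-2}\|x\|_1^2.\tag{7}$$

*The feasible point.* Since $D$ is odd, the knapsack polynomial
$$z=\frac{S^2-1}{D-1}=1+\frac2{D-1}\sum_{i<j}y_iy_j$$
is nonnegative. As $y_i=(u_i+v_i+w_iu_i-w_iv_i)/2$, its coefficients in the basis $\chi_a$ have absolute sum $4D+1$. Hence $Z_{ab}=n^{-1}\mathbb E_0[z\chi_a\chi_b]$ is feasible in (1) at level $4D+1$.

If $\|Ax\|_2^2=\int\hat x^2d\pi$ for a measure $\pi$, then $\operatorname{tr}(A^TAZ)=\int z\,d\pi$. We have $z=0$ on $\{|S|=1\}$ and $\mathbb E_\lambda z=1+D\lambda^2$. After enlarging $C_1\ge1$, we conclude that for every odd $D\ge4C_1r^2$ there is a matrix satisfying (7) and
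$$\sigma_{4D+1}(A)^2\le C_1r^2/D\le\tfrac14.\tag{8}$$

*The parameters.* Let $r$ be the least positive integer with $C_12^{-r/2}e^\Lambda\le1/100$. Then $r\le C\Lambda$, and (7) gives
$$\rho_s^2\ge1-\frac{t^2}{100D^2}.$$
Let $D_0$ be the least odd integer that is at least $4C_1r^2$.

If $t\ge4D_0+1$, take the largest odd $D$ with $4D+1\le t$. Then $t\le7D$ and $\rho_s^2\ge1/2$. By (8), $\Gamma^2\ge D/(2C_1r^2)\ge2$. Hence $\Gamma^2-1\ge\Gamma^2/2\ge ct/\Lambda^2$.

If $t<4D_0+1$, take $D=D_0$ and use the matrix $A\oplus(1)$, which also satisfies (7). Put $\xi=(t-1)/(4D)\in(0,1)$. The matrix $\xi Z\oplus(1-\xi)$ is feasible at level $t$, so $\sigma_t^2\le1-3\xi/4$. Since $t\le5D$ and $t\le8D\xi$, we have $\rho_s^2\ge1-\xi/2$. Therefore $\Gamma^2\ge1+\xi/4\ge1+ct/\Lambda^2$. ∎

## Appendix B. Proof of Theorem 2

We treat two models together. Each has a family of *flats*, a finite abelian group $\Omega$, and a flat $R(a)$ attached to every $a\in\Omega$.

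- **Subsets.** Flats are subsets of $\{1,\dots,k\}$, and dimension means cardinality. Here $\Omega=(\mathbb F_2^b)^k$, and $R(a)$ is the set of nonzero blocks of $a$. Put $q=1$ and $Q=2^b$.
- **Subspaces.** Flats are subspaces of $\mathbb F_q^k$, with $q$ prime. Here $\Omega=(\mathbb F_q^{k\times k})^b$, and $R(a)$ is the span of all rows and all columns of the $b$ matrices in $a$. Put $Q=q^b$.

Write $0$ for the smallest flat. Flats of dimensions one and two are called points and lines. A flat of dimension $j$ contains $[j]=1+q+\dots+q^{j-1}$ points. Put $D=[k]$ and $n=|\Omega|$.

Let $U\subseteq V$ be flats of dimensions $d$ and $l$. For a uniformly random $j$-dimensional flat $T\subseteq V$,
$$\mathbb P(U\subseteq T)=\prod_{i=0}^{d-1}\frac{[j]-[i]}{[l]-[i]}.\tag{9}$$

The set $\Omega_T=\{a:R(a)\subseteq T\}$ is a subgroup. For $x\in\mathbb R^\Omega$, let $M_Tx$ list the sums of $x$ over the cosets of $\Omega_T$. The matrix $M_T$ has unit columns. Let $H_j(x)^2$ be the average of $\|M_Tx\|_2^2$ over all flats of dimension $j$.

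We need the following uniqueness property:
$$R(a)\cap T=R(a')\cap T=0\ \text{ and }\ a-a'\in\Omega_T\quad\Longrightarrow\quad a=a'.\tag{10}$$
For subsets this is immediate. For subspaces, let $X,X'$ be corresponding matrices of $a,a'$. If $Xv=0$, then $X'v=(X'-X)v\in R(a')\cap T=0$. Thus the row space of $X'$ lies in that of $X$. The rows of $X-X'$ then lie in $R(a)\cap T=0$.

### 1) A lower bound for vectors

**Lemma 4.** Let $l<k$ and $\gamma=[l]/[k]$. Suppose that $p(0)=\sum_{j=1}^lc_j\,p([j])$ for all polynomials $p$ of degree at most $2r$. Then
$$\|x\|_2\le\sum_j|c_j|H_j(x)+\Big(1+\sum_j|c_j|\Big)\gamma^{r/2}\|x\|_1.$$

*Proof.* Choose a uniformly random flat $V$ of dimension $l$. In each coset $E$ of $\Omega_V$, choose a center $o$ that minimizes
$$\sum_{a\in E:\ \dim R(a-o)>r}|x_a|,$$
and call the minimum $m_E$. Averaging over centers with weights $|x_o|$ gives
$$m_E^2\le\sum_{a,o\in E:\ \dim R(a-o)>r}|x_a||x_o|.$$
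By (9), a pair with $\dim R(a-o)>r$ shares a coset with probability at most $\gamma^r$. Hence $\delta_V=(\sum_Em_E^2)^{1/2}$ satisfies $\mathbb E\delta_V\le\gamma^{r/2}\|x\|_1$.

Call $a$ *near* if $\dim R(a-o)\le r$, where $o$ is the center of its coset. Let $x'$ retain the near entries of $x$. Then $\|M_T(x-x')\|_2\le\delta_V$ for every $T\subseteq V$, including $T=0$.

For $T\subseteq V$ and near $a$, define
$$F_a(T)=\mathbf 1[R(a-o)\cap T=0]\sum_{a'\in a+\Omega_T}x'_{a'}.$$
Put $F_a(T)=0$ for all other $a$. Then $F(0)=x'$, and (10) gives $\|F(T)\|_2\le\|M_Tx'\|_2$.

Consider a near $a'$ in the same coset of $\Omega_V$ as $a$. Its coefficient in $F_a(T)$ depends only on $T\cap U$, where $U$ is the flat generated by $R(a-o)$ and $R(a'-o)$. We have $\dim U\le2r$. By Möbius inversion, a function of $T\cap U$ is a linear combination of the indicators $\mathbf 1[U'\subseteq T]$ with $U'\subseteq U$.

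It follows from (9) that the average of $F(T)$ over $j$-dimensional $T\subseteq V$ is a polynomial in $[j]$ of degree at most $2r$. Therefore
$$\|x'\|_2\le\sum_j|c_j|\ \mathbb E_{T\subseteq V,\ \dim T=j}\|M_Tx'\|_2.$$
Replace $x'$ by $x$, at a cost of $\delta_V$ in each norm, and average over $V$. ∎

### 2) A feasible point for the relaxation

Put
$$z_j=\Big(1-\frac{[j]}{[1]}\Big)\Big(1-\frac{[j]}{[2]}\Big).$$
Then $z_1=z_2=0$, and $z_j\ge1$ for $j\ge3$.

**Lemma 5.** If $Q\ge2D$, there is a matrix $Z$, feasible in (1) at level $2(1+D^2)$, such that every $j$-dimensional flat $T$ satisfies
$$\operatorname{tr}(M_T^TM_TZ)\le2(z_j+D^2/Q).$$

*Proof.* Let $\Pi_T$ average over the cosets of $\Omega_T$. These matrices are commuting orthogonal projections and are doubly stochastic. With $p,p'$ ranging over distinct points and $\ell$ over lines, set
$$Z_0=I-\sum_p\Pi_p+\sum_{\{p,p'\}}\Pi_p\Pi_{p'}-\binom q2\sum_\ell\Pi_\ell.$$

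On a joint eigenspace, call $T$ active if $\Pi_T=1$. All points of an active line are active. If no point is active, then $Z_0=1$ on that eigenspace. Otherwise suppose that $h\ge1$ points are active, with $h_\ell$ of them on the line $\ell$. The eigenvalue of $Z_0$ is
$$1-h+\sum_\ell\left[\binom{h_\ell}2-\binom q2\mathbf 1[\ell\text{ is active}]\right].$$
Every bracket is at least $\max(h_\ell-1,0)$, since an active line has $h_\ell=q+1$. The lines through one active point already contribute at least $h-1$. Thus $Z_0\succeq0$.

Each $\Pi_p$ has rank $n/Q$, so $\operatorname{tr}Z_0\ge n(1-D/Q)\ge n/2$. The coefficients of the terms other than $I$ have absolute sum at most $D+2\binom D2=D^2$. Hence $\|Z_0\|_1\le n(1+D^2)$.

Every term of $Z_0$ is a multiple of the averaging operator $\Pi$ of some subgroup $\Omega'$, and
$$n^{-1}\operatorname{tr}(M_T^TM_T\Pi)=|\Omega'\cap\Omega_T|/|\Omega'|.$$
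This equals $1$ if $\Omega'\subseteq\Omega_T$. Otherwise it is at most $1/Q$, because both groups are $b$th powers of linear spaces. The terms with $\Omega'\subseteq\Omega_T$ contribute
$$1-[j]+\frac2{q+1}\binom{[j]}2=z_j.$$
Take $Z=Z_0/\operatorname{tr}Z_0$. ∎

### 3) The sensing matrices

Suppose that coefficients $c_j$ as in Lemma 4 and positive numbers $\beta,\eta$ satisfy
$$\sum_{j\ge3}|c_j|\sqrt{z_j}\le\beta\le\eta\le\tfrac14,\qquad Q\ge D^2/\beta^2.$$
Put $\alpha=|c_1|+|c_2|$. Set $g_j=|c_j|$ for $j\le2$, and $g_j=\beta|c_j|/(\eta\sqrt{z_j})$ for $j\ge3$. Form $A$ by stacking multiples of the matrices $M_T$ so that
$$\|Ax\|_2^2=\sum_jg_jH_j(x)^2\Big/\sum_jg_j.$$
Its columns have unit norm. There are at most $D^j$ flats of dimension $j$, each with $|\Omega_T|\ge Q^j$. Hence $m\le n\sum_{j\ge1}(D/Q)^j<n$.

Since $\sum_jc_j=1$, we have $\alpha\ge3/4$. Omitting indices with $c_j=0$, we obtain
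$$\tfrac34\le\sum_jg_j\le\alpha+\eta,\qquad\sum_j\frac{c_j^2}{g_j}\le\alpha+\eta,\qquad\sum_jg_jz_j\le\frac{\beta^2}\eta.$$
The Cauchy–Schwarz inequality gives $\sum_j|c_j|H_j(x)\le(\alpha+\eta)\|Ax\|_2$. Lemmas 4 and 5 now yield
$$\rho_s(A)\ge\frac{1-(\alpha+2)\sqrt{s\gamma^r}}{\alpha+\eta},\qquad\sigma_t(A)\le\frac{2\beta}{\sqrt\eta}\quad\text{for }t\ge2(1+D^2).\tag{11}$$

*Part 1.* Use subsets, with
$$l=\lfloor\sqrt t/3\rfloor,\qquad k=2l,\qquad r=\lceil\log_2s\rceil+14,\qquad\beta=32r^2/l,\qquad\eta=\tfrac14.$$
The assumption $t\ge C\ln^4s$ ensures that $\beta\le1/4$ and $t\ge2(1+D^2)$. Choose $b$ so that $Q\ge D^2/\beta^2$.

Let $\psi$ be a polynomial of degree at most $2r$. Markov's inequality for polynomials gives $\max|\psi'|\le(\beta/4)\max|\psi|$ on $[0,l]$. Every point of this interval is within distance $3$ of $\{3,\dots,l\}$, so $\max_{[0,l]}|\psi|\le2\max_{3\le j\le l}|\psi(j)|$. Consequently,
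$$|\psi(2)-\psi(0)|\le\beta\max_{3\le j\le l}|\psi(j)|.$$
By duality, there are $b_j$ with $\sum|b_j|\le\beta$ such that $\psi(2)-\psi(0)=\sum_{j=3}^lb_j\psi(j)$ for all such $\psi$. Taking $\psi(X)=(p(X)-p(1))/(X-1)$ gives
$$p(0)=2p(1)-p(2)+\sum_{j=3}^lb_j\,\frac{p(j)-p(1)}{j-1}.$$
Thus $\alpha\le3+\beta$, and $c_j=b_j/(j-1)$ for $j\ge3$. Since $z_j\le(j-1)^2$, the condition on $\beta$ holds. Finally, $\gamma=1/2$, so $s\gamma^r\le2^{-14}$. By (11), $\rho_s\ge1/4$ and $\sigma_t\le4\beta\le C\ln^2s/\sqrt t$.

*Part 2.* Use subspaces. Fix an integer $M\ge\max(4,2/\varepsilon)$ and a positive integer $r$ with $r^2-1\ge2KMr$. Put
$$k=Mr,\qquad l=k-r,\qquad b=4k,\qquad t=q^{2k},\qquad s=t^K,$$
and let the prime $q$ tend to infinity. Then $n=t^{2k^2}$, $\gamma\le q^{-r}$, and $s\gamma^r\le1/q$. Also $t\ge2(1+D^2)$ for large $q$.

Let $j_0=k-3r+2$. Use Lagrange interpolation at the $2r+1$ nodes indexed by $J=\{1,2\}\cup\{j_0,\dots,l\}$:
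$$c_j=\prod_{i\in J\setminus\{j\}}\Big(1-\frac{[j]}{[i]}\Big)^{-1}\quad(j\in J),\qquad c_j=0\quad(j\notin J).$$
Factors with $i>j$ tend to $1$, and factors with $i<j$ tend to $0$. Hence $\alpha\to1$. For $j\ge j_0$, the factors with $i=1,2$ have product $1/z_j$, so $|c_j|\le2/z_j$ for large $q$. Since $z_j\sim q^{2j-3}$,
$$\sum_{j\ge3}|c_j|\sqrt{z_j}=O(q^{3r-k-1/2}).$$
For large $q$ we may therefore take $\beta=\tfrac12q^{3r-k-1/4}$ and $\eta=q^{-1/2}$. These values also satisfy $Q=q^{4k}\ge D^2/\beta^2$. By (11), $\rho_s(A)\to1$ and
$$\sigma_t(A)\le q^{3r-k}=t^{-1/2+3/(2M)}\le t^{-1/2+\varepsilon}.\qquad∎$$
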